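\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Optimal Erasure Correction\\ by Long Binary Codes with Distance 4}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which binary linear $[n,n-r,4]$ code corrects the largest fraction of erasure patterns of a given weight $\rho\ge4$. For fixed $\rho$ and all $n>2^{r-2}$ we find the maximal fraction up to $O(4^{-r})$. For large $r$, every optimal code is a shortening of one of three quasi-perfect codes (if $\rho\ge15$, a bounded number of lengths next to $2^{r-2}$ is excluded here). They are the extended Hamming code, the Panchenko code, and a code built from a bent function of four variables. The last one beats both others on a range of lengths when $8\le\rho\le15$. For all $r\ge8$ and $2^{r-2}<n\le5\cdot2^{r-4}$, we prove that every code with the fewest weight 4 codewords is a shortened Panchenko code.
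\end{abstract}

\section{Introduction}
The minimum distance of a code tells how many erasures are always correctable, but it says little about heavier patterns. Codes with the same parameters can have different probabilities $\delta_\rho$ of correcting a random erasure pattern of weight $\rho$.

This difference matters in computer memory, where a product code can treat rows with detected errors as erasures. For this purpose Afanassiev and Davydov \cite{AD} proposed the Panchenko code in place of the extended Hamming code. In their table, for redundancy $r=7,8$ and $4\le\rho\le7$, the Panchenko code always wins. It is natural to ask whether this continues, and whether some third code is better than both.

We answer these questions for fixed $\rho$, large $r$, and lengths $n>2^{r-2}$ (Theorem~\ref{main}). Shortened Panchenko codes are the best on the whole range $2^{r-2}<n\le5\cdot2^{r-4}$ exactly when $\rho\le7$. From $\rho=14$ on they lose to shortened extended Hamming codes. For $8\le\rho\le15$ a third code wins at some lengths. The probability $1-\delta_\rho$ has order $2^{-r}$, and we find its minimum with relative error $O(2^{-r})$. Section~\ref{short} treats any fixed ratio $n/2^r$, and Section~\ref{memory} gives a non-asymptotic result for $\rho=4$.

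\section{Long codes with distance 4}
Let $V=\F^r$, $r\ge6$. We identify a code of distance at least 4 with the set $X\subset V$ of columns of its $r\times n$ parity check matrix. This set is a \emph{cap}, that is, $X\cap(X+X)=\emptyset$. Caps are considered up to invertible linear maps, and a \emph{shortening} is a subset. Put $\alpha=n/2^r$.

\begin{definition}
A cap is \emph{long} if $n>2^{r-2}$, and \emph{even} if it misses a hyperplane. By $\delta_\rho(X)$ we denote the fraction of $\rho$-subsets of $X$ that are linearly independent. A cap is \emph{optimal} if it maximizes $\delta_\rho$ for given $n$ and $r$.
\end{definition}

Even caps are the shortenings of the extended Hamming code $\mathcal H_r$. For a Boolean function $f$ on $\F^k$, consider the cap
\[
Y_f=\{(0,1,0)\}\cup\{(x,f(x),1):x\in\F^k\}\subset\F^k\times\F\times\F .
\]
Let $X_f$ be its preimage under a linear surjection $V\to\F^{k+2}$. In other words, the doubling construction \cite{DT89,AD} is applied $r-k-2$ times. An affine change of variables, or addition of an affine function to $f$, gives an equivalent cap.

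The function $x_1x_2$ gives the Panchenko code $\Pi_r$ of length $5\cdot2^{r-4}$ \cite{Pan}. Every bent function of four variables is equivalent to $x_1x_2+x_3x_4$ \cite{Rot}. It gives a quasi-perfect code of length $17\cdot2^{r-6}$, which we denote by $\mathcal B_r$.

The closest earlier results are the following.

$\bullet$ The Panchenko code and its shortenings have fewer weight 4 codewords than shortened extended Hamming codes. Suitable shortenings have the fewest among all codes for $r=7$, $32\le n\le40$, and for $r=8$, $72\le n\le80$; see \cite{Pan,DT91,AD}.

$\bullet$ A lower estimate of $\delta_\rho$ by the weight spectrum, exact for $\rho\le5$, is given in \cite{AD}.

$\bullet$ The caps $Y_f$ have a tangent hyperplane, and such caps are studied in \cite{BW,Weh}. Quasi-perfect codes of length $17\cdot2^{r-6}$ are classified in \cite{DMP}. So the code $\mathcal B_r$ itself is not new.

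We use three known facts.

\begin{theorem}\label{known}
\emph{(a) \cite{DT89,BW}} Every long cap misses a subspace of codimension 2.

\emph{(b) (Kneser; see \cite[Theorem 1.2]{BDM})} If $X_0,X_1\subset V$ are nonempty and $J$ is the stabilizer of $X_0+X_1$, then $|X_0+X_1|\ge|X_0+J|+|X_1+J|-|J|$.

\emph{(c) (Kemperman; see \cite[Theorem 4.5]{BDM})} Let $X_0,X_1,X_2$ be nonempty subsets of a finite binary space $K$ with $0\notin X_0+X_1+X_2$ and $|X_0|+|X_1|+|X_2|>|K|$. Then some $X_i$ lies in a coset of a proper subspace of $K$.
\end{theorem}

To read (c) from \cite{BDM}, extend the triple to a maximal one, which is a ``beat'' or a ``chord''. In a beat, one set lies in a proper coset. A chord needs a cyclic quotient of order at least 3, and $K$ has none.

The proof of the next lemma uses pairs of cosets as in \cite{Weh} and the counting argument of \cite[Section 5]{BDM}.

\begin{lemma}\label{struct}
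Let $X$ be long and not even. Then for some $k\ge2$ there is a linear surjection $\pi:V\to\F^k\times\F\times\F$ with the following properties, where $M=2^k$, $L=2^{r-2}/M$, and $m(x,y,s)=|X\cap\pi^{-1}(x,y,s)|$:

$\bullet$ $m(x,y,0)=0$ for $(x,y)\ne(0,1)$, and $m(x,0,1)\,m(x,1,1)=0$ for $x\ne0$;

$\bullet$ the numbers $m_0=m(0,1,0)$, $m_1=m(0,0,1)$, $m_2=m(0,1,1)$ satisfy either $m_1m_2=0$ (the \emph{pure} case), or else $m_0+m_1\le L$, $m_0+m_2\le L$, $m_0+m_1+m_2\le\frac54L$ (the \emph{mixed} case).

In particular, $ML<n\le(M+1)L$.
\end{lemma}

\begin{proof}
Take a hyperplane $W$ and a subspace $K\subset W$ such that $X_0=X\cap W$ lies in a coset $v+K\ne K$, with $L=|K|$ as small as possible. They exist by Theorem~\ref{known}(a). The set $X_0$ is nonempty, and by minimality its affine hull is $v+K$. The set $V\setminus W$ splits into $M=2^{r-2}/L$ pairs of cosets $\{e+K,\,e+v+K\}$.

Call a pair mixed if $X$ meets both of its cosets, in sets $X_1$ and $X_2$. Then $X_0+X_1$ and $X_2$ are disjoint subsets of one coset. Hence $|X_0|+|X_2|\le L$, and similarly $|X_0|+|X_1|\le L$. The stabilizer $J$ of $X_0+X_1$ is a proper subspace of $K$. So $X_0$ meets at least two cosets of $J$, and $X_0+X_1$ contains at least two. As $|X_0+X_1|<L$, we get $|J|\le L/4$. By Theorem~\ref{known}(b),
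\[
|X_1|+|X_2|\le L-|X_0+J|+|J|\le L-\max\{|X_0|/2,\ |X_0|-L/4\}.
\]
Two mixed pairs would give $n\le ML$. So there is at most one, and it satisfies the required inequalities.

Suppose $M\le2$. If no pair is mixed, the image of $X$ in $V/K$ is linearly independent, so $X$ is even. If a pair is mixed, then $|X_0|+|X_1|+|X_2|>L$. By Theorem~\ref{known}(c), applied to translates, one of $X_1,X_2$, say $X_1$, lies in a coset of a proper subspace of $K$. The images in $V/K$ of $X_0$, of $X_1$, and of the part of $X$ in the other pair (if any) are independent vectors. Hence some hyperplane containing $K$ meets $X$ exactly in $X_1$. This contradicts the minimality of $L$.

Thus $M\ge4$. Choose coordinates on $V/K$ so that $W$ is given by $s=0$, $v=(0,1,0)$, and the mixed pair, if any, has $x=0$.
\end{proof}

\section{Dual weight spectrum and erasure patterns of high weight}
From now on $\rho\ge4$ is fixed, and constants may depend on it. For $\xi\in V$ put $t_\xi=\frac1n\sum_{x\in X}(-1)^{\xi\cdot x}$. The corresponding dual codeword has weight $n(1-t_\xi)/2$. Define
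\begin{gather*}
\phi(t)=\sum_{w=4}^{\rho}\binom\rho w t^w,\qquad h_\rho=\phi(-1)=\binom{\rho-1}3,\qquad K_\rho=\phi(1)+\phi(-1)=2^\rho-\rho^2+\rho-2,\\
D_\rho(X)=\sum_{\xi\ne0}\phi(t_\xi)-h_\rho .
\end{gather*}
Note that $D_\rho(\mathcal H_r)=0$. The next lemma is a dual form of the estimate in \cite{AD}, with a two-sided error term.

\begin{lemma}\label{expand}
For every cap, $\delta_\rho(X)=1-2^{-r}\bigl(K_\rho+D_\rho(X)\bigr)+O(n^{-2})$.
\end{lemma}

\begin{proof}
Choose a random sequence of $\rho$ distinct columns. It is dependent if and only if some $w\ge4$ of its terms have zero sum. In $X^w$ there are $n^w2^{-r}\sum_\xi t_\xi^w\le n^{w-1}$ tuples with zero sum, and $O(n^{w-2})$ of them have a repeated entry. So $w$ given terms have zero sum with probability $2^{-r}\sum_\xi t_\xi^w+O(n^{-2})$. Two different events of this kind impose two independent linear equations, so they hold together with probability $O(n^{-2})$. Apply the Bonferroni inequalities.
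\end{proof}

\begin{lemma}\label{phi}
\emph{(a)} On $[-1,1]$ the function $\phi$ is strictly convex, with minimum $\phi(0)=0$. Its derivatives of even order are nonnegative there, and $\phi'(t)/t^2$ is increasing.

\emph{(b)} $\phi(2\eps-1)\ge h_\rho-\frac{24\eps}{\rho-1}\binom\rho4$ for $0\le\eps\le1$.

\emph{(c)} Fix finitely many $t_i\in[-1,1]$. If $\sum_i\phi(t_i)-h_\rho$ is positive for some $\rho$, then it does not decrease as $\rho$ grows further.
\end{lemma}

\begin{proof}
We have $\phi^{(4)}(t)=24\binom\rho4(1+t)^{\rho-4}$, and the lower derivatives vanish at $0$. Also $\phi'(t)/t^2=\int_0^1(1-s)\phi'''(st)\,ds$. This gives (a). Part (b) is the tangent line at $-1$. Sorting subsets of $\{1,\dots,\rho\}$ by their fourth smallest element gives
\[
\phi(t)=t^4\sum_{j=0}^{\rho-4}\binom{\rho-1-j}3(1+t)^j .
\]
Hence $\phi(t)/h_\rho$ is nondecreasing in $\rho$, and (c) follows.
\end{proof}

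For a cap of the form in Lemma~\ref{struct}, put
\[
\eps=\frac{m_0}n,\qquad u(x)=\frac{m(x,0,1)+m(x,1,1)}n,\qquad z(x)=\frac{m(x,0,1)-m(x,1,1)}n .
\]
Write $\hat u(\eta)=\sum_xu(x)(-1)^{\eta\cdot x}$, and similarly for $z$. The nontrivial characters that factor through $\pi$ give the following values of $t_\xi$:
\begin{equation}\label{spec}
2\eps-1,\qquad \eps\pm\hat u(\eta)\quad(\eta\ne0),\qquad -\eps\pm\hat z(\eta)\quad(\eta\in\F^k).
\end{equation}
We therefore introduce the functions
\begin{align*}
G(\eps,\sigma)&=\phi(2\eps-1)-h_\rho+2(M-1)\phi(\eps)+M\bigl[\phi(-\eps+\sigma)+\phi(-\eps-\sigma)\bigr],\\
F_\rho(M,\eps)&=G\bigl(\eps,(1-\eps)/\sqrt M\bigr).
\end{align*}
In closed form,
\begin{align}
F_\rho(M,\eps)={}&(2\eps)^\rho+2(M-1)(1+\eps)^\rho+M(1-\eps)^\rho\bigl[(1+M^{-1/2})^\rho+(1-M^{-1/2})^\rho\bigr]\notag\\
&-4M+2-\binom\rho2\bigl(4M\eps^2+4(1-\eps)^2-2\bigr).\label{closed}
\end{align}
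For $X_f$ all values $t_\xi$, $\xi\ne0$, outside the list \eqref{spec} vanish. In particular,
\begin{equation}\label{P}
P_\rho:=D_\rho(\Pi_r)=F_\rho(4,\tfrac15)=10\left(\tfrac65\right)^\rho+5\left(\tfrac25\right)^\rho-14-\tfrac65\tbinom\rho2 .
\end{equation}

\begin{lemma}\label{shorten}
\emph{(a)} Every cap $X$ has, for each length from $\rho$ to $|X|$, a shortening with $\delta_\rho\ge\delta_\rho(X)$.

\emph{(b)} Shortenings of $\mathcal H_r$ have $D_\rho\ge0$. Shortenings of $\Pi_r$ have $D_\rho\ge P_\rho$.

\emph{(c)} Fix a bent function $f$ on $\F^k$, and let $M=2^k$, $L=2^{r-2}/M$, $L\le n\le(M+1)L$. Then $X_f$ has a shortening of length $n$ with $D_\rho=F_\rho(M,L/n)+O(2^r/n^2)$.
\end{lemma}

\begin{proof}
(a) The mean of $\delta_\rho$ over all subsets of a given size is $\delta_\rho(X)$.

(b) An even cap has some $t_\xi=-1$. For a shortening of $\Pi_r$, the contribution of the 15 characters in \eqref{spec} is a convex function of the proportions of columns in the five fibres. It is symmetric, since every permutation of the five points of $Y_{x_1x_2}$ extends to a linear map. So it is least for equal proportions.

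(c) Keep the whole fibre over $(0,1,0)$. In the other $M$ fibres choose independent random subsets whose sizes differ by at most 1 and add up to $n-L$. The characters in \eqref{spec} contribute $F_\rho(M,L/n)+h_\rho+O(1/n)$. Every other nontrivial character is balanced on each fibre. By comparison with sampling with replacement \cite[Theorem 4]{Hoe}, the mean of its $t_\xi^4$ is at most $3/n^2$. Finally, $0\le\phi(t)\le2^\rho t^4$.
\end{proof}

In the next two lemmas, $X$ is as in Lemma~\ref{struct}. Choose $f(x)$ with $m(x,f(x)+1,1)=0$ for every $x\ne0$, and in the pure case also for $x=0$. Then $X\subset X_f$ in the pure case.

\begin{lemma}\label{small}
Let $M\le8$ and $\gamma=2^{r-4}/n$. If $X$ is not a shortening of $\Pi_r$, then
\begin{equation}\label{E}
D_\rho(X)\ge2\phi(\gamma-1)+\phi(1-2\gamma)-h_\rho\ge E_\rho:=\left(\tfrac32\right)^\rho+2\cdot4^{-\rho}-2-\tfrac38\tbinom\rho2-\tfrac9{32}\tbinom\rho3 .
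\end{equation}
\end{lemma}

\begin{proof}
In the pure case $f$ is not affine, since $X$ is not even. It is not quadratic either: for $k\le3$ it would be equivalent to $x_1x_2$, and $X$ would lie in $\Pi_r$. In each remaining case we find an affine function $g$ such that at most $ML/4=2^{r-4}$ columns lie outside $\pi^{-1}\{(x,g(x),1):x\in\F^k\}$.

$\bullet$ $k=2$, mixed. Take $g=f$ at the three nonzero points. At most $m_0+\max(m_1,m_2)\le L$ columns are outside.

$\bullet$ $k=3$, pure. The cubic function $f$ has odd weight, so it differs from some affine $g$ at one point. At most $m_0+L\le2L$ columns are outside.

$\bullet$ $k=3$, mixed. The $[7,4,3]$ Hamming code is perfect, so some affine $g$ differs from $f$ at no more than one nonzero point. At most $m_0+\max(m_1,m_2)+L\le2L$ columns are outside.

Change coordinates so that $g=0$. Let $\gamma'\le\gamma<1/4$ be the proportion of columns with $y=1$. The characters $(-1)^y$, $(-1)^s$, $(-1)^{y+s}$ give the values $1-2\gamma'$, $2\eps-1$, $2(\gamma'-\eps)-1$. By convexity they contribute at least $\phi(1-2\gamma')+2\phi(\gamma'-1)$. This decreases in $\gamma'$ on $[0,\frac14]$ and equals $E_\rho+h_\rho$ at $\frac14$.
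\end{proof}

\begin{lemma}\label{large}
Let $M\ge16$. The function $F_\rho(M,\cdot)$ strictly decreases on $(0,1/M]$, and
\[
D_\rho(X)\ge F_\rho(M,L/n)\ge F_\rho(M,1/M).
\]
If $M=16$ and $X$ is not a shortening of $\mathcal B_r$, then $D_\rho(X)\ge F_\rho(16,L/n)+c$ with $c=c(\rho)>0$.
\end{lemma}

\begin{proof}
Put $\beta=L/n$, $\sigma_0=(1-\beta)/\sqrt M$, and $\sigma^2=\sum_xz(x)^2$. Then $\eps\le\beta\le1/M$.

\textbf{(i)} We show that $D_\rho(X)\ge G(\eps,\sigma)$. Each pair $\eps\pm\hat u(\eta)$ in \eqref{spec} contributes at least $2\phi(\eps)$. By Lemma~\ref{phi}(a), $\phi(-\eps+s)+\phi(-\eps-s)$ is a polynomial in $s^2$ with nonnegative coefficients, and its coefficient at $s^4$ is positive. The mean of $\hat z(\eta)^2$ is $\sigma^2$, so Jensen's inequality gives the claim. Equality requires $|\hat z|$ to be constant. We also see that $G$ strictly increases in $\sigma\ge0$.

\textbf{(ii)} We show that $\sigma\ge\sigma_0$. In the pure case $\sum|z(x)|=1-\eps\ge1-\beta$, and we apply the Cauchy--Schwarz inequality. Equality requires $\eps=\beta$ and constant $|z|$. In the mixed case $\sum_{x\ne0}|z(x)|\ge1-\frac54\beta\ge(1-\beta)\bigl(1-\frac1{4(M-1)}\bigr)$. Hence
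\begin{equation}\label{mixed}
\frac{\sigma^2}{\sigma_0^2}\ge\frac M{M-1}\Bigl(1-\frac1{2(M-1)}\Bigr)>1 .
\end{equation}

\textbf{(iii)} We show that $G(\cdot,\sigma_0)$ decreases on $[0,\beta]$ for any real $\beta\in(0,1/M]$. This function is convex, and its derivative at $\beta$ is
\[
\bigl[2(M-1)\phi'(\beta)-M\phi'(\sigma_0-\beta)\bigr]+\bigl[M|\phi'(-\sigma_0-\beta)|-2|\phi'(2\beta-1)|\bigr].
\]
We use the monotonicity of $\phi'(t)/t^2$. The first bracket is negative because $\sigma_0-\beta\ge2\beta$. The second is negative because
\[
M(\sigma_0+\beta)^2=\bigl(1+(\sqrt M-1)\beta\bigr)^2\le\left(\tfrac{19}{16}\right)^2<2\left(\tfrac78\right)^2\le2(1-2\beta)^2,
\]
which also gives $\sigma_0+\beta<1-2\beta$.

Thus $D_\rho(X)\ge G(\eps,\sigma)\ge G(\eps,\sigma_0)\ge F_\rho(M,\beta)$. Likewise $F_\rho(M,\eps)>G(\eps,\sigma_0)\ge F_\rho(M,\beta)$ whenever $\eps<\beta\le1/M$.

Let $M=16$. In the mixed case \eqref{mixed} gives a uniform gap. In the pure case fix a function $f$ that is not bent. Steps (i)--(iii) apply to the sum over \eqref{spec} for all real data with $\frac1{17}\le\beta\le\frac1{16}$, $0\le\eps\le\beta$, $u\ge0$, $\sum u=1-\eps$, $z=(-1)^fu$. Equality would make both $|z|$ and $|\hat z|$ constant, so $f$ would be bent. These data form a compact set and there are finitely many $f$, so the gap is again uniform.
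\end{proof}

\begin{lemma}\label{huge}
For $M\ge64$ we have $F_\rho(M,1/M)\ge64\,U_\rho/M$, where
\begin{equation}\label{U}
U_\rho=\frac1{32}\binom\rho4\left(\frac{35}{32}\Bigl(\frac{63}{64}\Bigr)^{\max(\rho,6)}-\frac{12}{\rho-1}\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eps=1/M$ and $\sigma^2=\eps(1-\eps)^2$. Since $\phi^{(4)}$ is nondecreasing, $\phi''(-\eps)\ge\frac12\eps^2\phi^{(4)}(-\eps)$. Keeping two terms of the Taylor expansion at $-\eps$, we obtain
\[
M\bigl[\phi(-\eps+\sigma)+\phi(-\eps-\sigma)\bigr]\ge M\phi^{(4)}(-\eps)\Bigl(\frac{\eps^2\sigma^2}2+\frac{\sigma^4}{12}\Bigr)\ge2\eps\binom\rho4(1+6\eps)(1-\eps)^\rho .
\]
The function $(1+6\eps)(1-\eps)^{\max(\rho,6)}$ decreases on $[0,\frac1{64}]$. Now add the bound of Lemma~\ref{phi}(b).
\end{proof}

\section{Optimal long codes}
For $\frac14<\alpha\le\frac12$, assign a \emph{cost} to each of the three codes that is long enough:
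\[
\mathcal H_r:\ 0;\qquad \Pi_r:\ P_\rho\quad(\alpha\le\tfrac5{16});\qquad \mathcal B_r:\ B_\rho(\alpha)=F_\rho\Bigl(16,\frac1{64\alpha}\Bigr)\quad(\alpha\le\tfrac{17}{64}).
\]
Let $\Delta_\rho(\alpha)$ be the least of these costs.

\begin{theorem}\label{main}
Fix $\rho\ge4$, and let $2^{r-2}<n\le2^{r-1}$.

\emph{(a)} Uniformly in $n$, the maximum of $\delta_\rho$ over all $[n,n-r,4]$ codes is
\[
1-2^{-r}\bigl(2^\rho-\rho^2+\rho-2+\Delta_\rho(\alpha)\bigr)+O(4^{-r}).
\]

\emph{(b)} There is $C=C(\rho)$ with the following property. Let $r\ge C$, and if $\rho\ge15$ let also $n\ge2^{r-2}+C$. Then every optimal code is a shortening of one of $\mathcal H_r,\Pi_r,\mathcal B_r$ whose cost is at most $\Delta_\rho(\alpha)+C2^{-r}$.

\emph{(c)} The least cost belongs to $\mathcal B_r$ for $\frac14<\alpha\le\alpha_\rho$. For $\alpha>\alpha_\rho$ it belongs to $\Pi_r$ if $\rho\le13$ and $\alpha\le\frac5{16}$, and to $\mathcal H_r$ otherwise. Here

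$\bullet$ $\alpha_\rho=\frac14$ for $\rho\le7$ and for $\rho\ge16$;

$\bullet$ $\alpha_\rho=\frac{17}{64}$ for $10\le\rho\le13$;

$\bullet$ $\alpha_\rho$ is the unique root of $B_\rho(\alpha)=\min(0,P_\rho)$ in $(\frac14,\frac{17}{64})$ for $\rho=8,9,14,15$.

Ties for the least cost occur only at these four roots.
\end{theorem}

The roots are approximately $0.2572$, $0.2651$, $0.26562$, and $0.2502$, respectively.

\begin{table}[htbp]
\caption{Values of \eqref{closed}, \eqref{P}, \eqref{E}, \eqref{U}, rounded to three decimals}
\label{tab}
\centering
$\begin{array}{|r|r|r|r|r|r|r|}\hline
\rho&P_\rho&F_\rho(16,1/17)&F_\rho(16,1/16)&E_\rho&F_\rho(32,1/32)&U_\rho\\\hline
4&-0.336&-0.258&-0.275&-0.305&-0.161&-0.094\\
5&-1.066&-0.859&-0.923&-0.967&-0.540&-0.313\\
6&-2.120&-1.795&-1.951&-1.859&-1.139&-0.659\\
7&-3.360&-2.992&-3.299&-2.633&-1.916&-1.116\\\hline
8&-4.599&-4.315&-4.849&-2.621&-2.784&-1.641\\
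9&-5.601&-5.573&-6.431&-0.682&-3.617&-2.169\\\hline
10&-6.082&-6.518&-7.824&5.040&-4.248&-2.618\\
11&-5.699&-6.843&-8.750&+&-4.466&-2.890\\
12&-4.039&-6.174&-8.877&+&-4.020&-2.869\\
13&-0.607&-4.069&-7.807&+&-2.608&-2.430\\\hline
14&5.192&0.002&-5.068&+&0.122&-1.431\\
15&+&+&-0.108&+&+&0.277\\\hline
16&+&+&7.725&+&+&+\\\hline
\end{array}$
\end{table}

\begin{proof}
We use Table~\ref{tab}, where $+$ marks a positive value. By Lemma~\ref{phi}(c), each of its first five quantities stays positive for all $\rho$ after its first positive entry. By Lemma~\ref{large}, $B_\rho(\alpha)$ strictly increases from $F_\rho(16,\frac1{16})$ to $F_\rho(16,\frac1{17})$ as $\alpha$ runs from $\frac14$ to $\frac{17}{64}$. Comparing these endpoints with $P_\rho$ and $0$ proves (c).

By Lemmas~\ref{expand} and \ref{shorten}(a),(c), the value in (a) is attained. Hence an optimal cap satisfies
\begin{equation}\label{opt}
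D_\rho(X)\le\Delta_\rho(\alpha)+O(2^{-r}).
\end{equation}
Now we bound $D_\rho(X)$ from below for every long cap. Shortenings of $\mathcal H_r$ and $\Pi_r$ are covered by Lemma~\ref{shorten}(b). To any other cap we apply Lemma~\ref{struct}, which gives $\alpha\le\frac14+\frac1{4M}\le\frac5{16}$. Below, $c$ is a positive constant depending only on $\rho$.

\textbf{(i)} $M\le8$. We have $E_\rho>P_\rho$ for $\rho\le9$, and $E_\rho>0$ for $\rho\ge10$. By Lemma~\ref{small}, $D_\rho(X)\ge\Delta_\rho(\alpha)+c$.

\textbf{(ii)} $M=16$. By Lemma~\ref{large}, $D_\rho(X)\ge B_\rho(\alpha)$, with a gap $c$ unless $X$ is a shortening of $\mathcal B_r$.

\textbf{(iii)} $M\ge32$, $\rho\le14$. By Lemmas~\ref{large} and \ref{huge}, $D_\rho(X)\ge\min\{F_\rho(32,\frac1{32}),U_\rho\}$. For $\rho\le13$ this exceeds $\min\{P_\rho,F_\rho(16,\frac1{17})\}\ge\Delta_\rho(\alpha)$. For $\rho=14$ it exceeds $-1.44$, whereas $\alpha\le\frac{33}{128}$ and the convexity of $F_\rho(16,\cdot)$ give
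\[
\Delta_{14}(\alpha)\le F_{14}(16,\tfrac2{33})\le\tfrac{17}{33}F_{14}(16,\tfrac1{17})+\tfrac{16}{33}F_{14}(16,\tfrac1{16})<-2.4 .
\]
So $D_\rho(X)\ge\Delta_\rho(\alpha)+c$.

\textbf{(iv)} $M\ge32$, $\rho\ge15$. We have $F_{14}(32,\frac1{32})>0.12$ and $U_{15}>0.27$. By Lemmas~\ref{phi}(c), \ref{large}, and \ref{huge},
\[
D_\rho(X)-\Delta_\rho(\alpha)\ge D_\rho(X)\ge\frac1M=\frac L{2^{r-2}}\ge\frac{n-2^{r-2}}{2^{r-2}} .
\]

In all cases $D_\rho(X)\ge\Delta_\rho(\alpha)$, and Lemma~\ref{expand} gives (a). Under the assumptions of (b) with $C$ large, the gaps in (i)--(iv) contradict \eqref{opt}. Each remaining cap is a shortening of one of the three codes and has $D_\rho(X)$ at least the cost of that code. This proves (b).
\end{proof}

\section{On codes of smaller length}\label{short}
For $\alpha\le\frac14$, Lemma~\ref{struct} does not apply. Nevertheless, shortened extended Hamming codes become asymptotically optimal at every fixed $\alpha$ once $\rho$ is large.

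\begin{theorem}\label{dense}
Fix $0<\alpha\le\frac12$ and $\rho\ge4$. Let $n=\lceil\alpha2^r\rceil$ and $r\to\infty$.

\emph{(a)} If $\rho\ge300/\alpha$ and $(1+\alpha^2/2)^\rho\ge\rho^3$, then the maximum of $\delta_\rho$ is $1-2^{-r}K_\rho+O(4^{-r})$. A shortening of $\mathcal H_r$ attains it up to $O(4^{-r})$.

\emph{(b)} If $\alpha\le\frac14$ and $\rho<1+3/\alpha$, then some cap of size $n$ exceeds every even cap of size $n$ in $\delta_\rho$ by at least $c2^{-r}$, where $c=c(\alpha,\rho)>0$.
\end{theorem}

\begin{proof}
(a) By Lemmas~\ref{expand} and \ref{shorten}(a), it suffices to prove $D_\rho(X)\ge0$ for every cap. The assumptions persist when $\alpha$ grows, so we may take $\alpha=n/2^r$.

\textbf{(i)} Suppose all $t_\xi\ge-\frac12$. In this case sums run over nonzero vectors. Parseval's identity and the cap property give $\sum t_\xi^2=q:=1/\alpha-1$ and $\sum t_\xi^3=-1$. Let $\tau=\max\{0,\max_{\xi\ne0}t_\xi\}$. The function $1+\sum t_\xi^2(-1)^{\xi\cdot x}$ is supported on $X+X$, so $\sum t_\xi^2(-1)^{\xi\cdot x}=-1$ on $X$. Square this identity and average over $X$. (Entrywise squares are used for a similar purpose in \cite{BRST}.) We get
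\[
1=\sum_{\xi,\eta}t_\xi^2t_\eta^2t_{\xi+\eta}\le\sum t_\xi^4+\tau q^2 .
\]
On $[-\frac12,\tau]$ we have $t^4\le-\frac12t^3+\frac32\tau t^2$. Therefore $\frac12\le\tau(q^2+\frac32q)\le\tau/\alpha^2$. Hence $\phi(\tau)\ge\rho^3-\sum_{w\le3}\binom\rho w>h_\rho$, and $D_\rho(X)>0$.

\textbf{(ii)} Suppose $t_\omega=2\eps-1$ with $\eps<\frac14$. If $\eps=0$, then $X$ is even and we are done. Otherwise write $t_\xi=a_\xi+b_\xi$, where $a_\xi$ is the contribution of the $\eps n$ columns in $\omega^\perp$. Then $t_{\xi+\omega}=a_\xi-b_\xi$. Now let sums run over one representative of each pair $\{\xi,\xi+\omega\}\ne\{0,\omega\}$. The cap property and Parseval's identity give
\[
\sum a^3=-\eps^3,\qquad\sum ab^2=-\eps(1-\eps)^2,\qquad\sum a^2\le\frac\eps{2\alpha}.
\]
Put $p=\max(0,a+|b|)$ and $T=\sum p^4$. We have $2a^3-ab^2\le2|a|p^2$. Indeed, for $a<0$ this follows from $|b|\le|a|+p$, and for $a\ge0$ from $a\le p$. Summing and applying the Cauchy--Schwarz inequality, we obtain
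\[
\tfrac7{16}\eps\le\eps(1-\eps)^2-2\eps^3\le\sqrt{2\eps T/\alpha}.
\]
So $T\ge\alpha\eps/11$. Each positive $p$ is one of the two values $t_\xi,t_{\xi+\omega}$, and $\phi(p)\ge\binom\rho4p^4$. By Lemma~\ref{phi}(b),
\[
D_\rho(X)\ge\eps\binom\rho4\Bigl(\frac\alpha{11}-\frac{24}{\rho-1}\Bigr)>0 .
\]

(b) As $M\to\infty$, the definition of $F_\rho$ gives
\[
F_\rho\Bigl(M,\frac1{4\alpha M}\Bigr)=\frac2M\binom\rho4\Bigl(1-\frac3{\alpha(\rho-1)}\Bigr)+O(M^{-2}).
\]
Fix $M=2^k$ with $k$ even for which this is negative. Apply Lemma~\ref{shorten}(c) to a bent function on $\F^k$, and compare with even caps by Lemmas~\ref{expand} and \ref{shorten}(b).
\end{proof}

Thus, for small $\alpha$, the weight from which even codes stay asymptotically optimal lies between $3/\alpha$ and $O(\alpha^{-2}\log(1/\alpha))$. We do not know its true order.

\section{Application to memory}
First we return to the two unshortened codes compared in \cite{AD}. By Lemma~\ref{expand}, $\delta_\rho(\Pi_r)-\delta_\rho(\mathcal H_r)=-2^{-r}P_\rho+O(4^{-r})$. Table~\ref{tab} and Lemma~\ref{phi}(c) give the sign.

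\begin{corollary}
For fixed $\rho\ge4$ and all sufficiently large $r$, we have $\delta_\rho(\Pi_r)>\delta_\rho(\mathcal H_r)$ if $\rho\le13$, and $\delta_\rho(\Pi_r)<\delta_\rho(\mathcal H_r)$ if $\rho\ge14$.
\end{corollary}

The number $A_4=(1-\delta_4)\binom n4$ of weight 4 codewords also gives the leading term of the probability of undetected error. For it no asymptotic assumption is needed.

\begin{theorem}
Let $r\ge8$ and $2^{r-2}<n\le5\cdot2^{r-4}$. Every $[n,n-r,4]$ code with the minimal $A_4$ is a shortening of $\Pi_r$.
\end{theorem}

\begin{proof}
Counting quadruples with zero sum gives $24A_4=2^{-r}n^4(2+D_4)-3n^2+2n$, so we have to minimize $D_4$. By Lemmas~\ref{shorten}--\ref{huge} and Table~\ref{tab}, a long cap that is not a shortening of $\Pi_r$ has $D_4>-0.305$. For $r=8$ it has $D_4>-0.288$, since then $\gamma\le\frac{16}{65}$ in \eqref{E}.

Put $N=5\cdot2^{r-4}\ge80$. From $P_4=-0.336$ we get
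\[
\lambda:=2^r\bigl(1-\delta_4(\Pi_r)\bigr)=\frac{3.2N(0.52N^2-3N+2)}{(N-1)(N-2)(N-3)}\ge1.664 .
\]
The mean of $2+D_4$ over all $n$-subsets of $\Pi_r$ is $g(1/n)$, where
\[
g(x)=\lambda(1-x)(1-2x)(1-3x)+2^r(3x^2-2x^3).
\]
We have $g(1/N)=1.664$, and for $0<x\le\frac1{65}$,
\[
g'(x)\le6\cdot2^rx-\lambda(6-22x)\le6\cdot2^rx-9.4 .
\]
The last expression is positive for $3.2\le2^rx\le4$, and its integral over this interval is $9.76\cdot2^{-r}$. So some shortening of $\Pi_r$ of length $n$ has $D_4<-0.336+10\cdot2^{-r}$. This is less than $-0.296$ for $r=8$, and less than $-0.316$ for $r\ge9$.
\end{proof}

The theorem covers the parameters $[2^m+m+2,\,2^m,\,4]$ for all $m\ge6$, that is, memory words of $64,128,256,\dots$ information bits. Like Theorem~\ref{main}, it identifies the code to be shortened. It does not specify the best set of columns to delete.

\end{document}
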